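# Faster pruning by isomorphism in branch-and-cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider (0, 1) integer linear programs on $n$ variables, given with generators of a group of symmetries. Margot's branch-and-cut prunes isomorphic subproblems by procedures whose worst case time is factorial in the number $k$ of variables fixed to 1. We show that, for any choice of branching variables, pruning and setting of variables take time $2^k n^{O(1)}$. Isomorphism inequalities can be separated exactly with $2^w n^{O(1)}$ operations, where $w$ is the sum of the entries of the LP solution. Moreover, every group has a numbering of the variables, computable in polynomial time, for which pruning and setting take time $n^{O(\sqrt n)}$ per node under minimum index branching. All algorithms are deterministic and use polynomial space. A base smaller than 2, for arbitrary groups and numberings, would beat exhaustive search for CNF formulas of nearly quadratic length.

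**Key words.** branch-and-cut – isomorphism pruning – symmetry – permutation groups

## 1. Introduction

Let $I^n=\{1,\dots,n\}$ and consider the ILP

$$\min\{c^Tx \mid Ax\ge b,\ x\in\{0,1\}^n\}. \tag{1}$$

We are given polynomially many generators of a group $G$ of permutations of $I^n$ that preserve the objective function and the feasible set. Subsets of $I^n$ are identified with their characteristic vectors. The *representative* of a set $S$ is the lexicographically largest of the vectors $g(S)$, $g\in G$.

Margot [16] proved that a branch-and-cut may discard every node at which the variables fixed to 1 do not form a representative. It must use *minimum index branching* (MIB), that is, always branch on the first free variable. He also used $G$ to set variables to 0 and to generate cuts. For a set of size $k$, his orbit computation and his representative test have bounds $O(n\cdot k!)$ and $O(n\cdot(k+1)!)$. His separation procedure has bound $O(n\cdot|H|!)$ and is exact when $H$ contains the support of the LP solution.

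The restriction on branching was relaxed in [17] and removed by Ostrowski [21]. Van Doornmalen and Hojny [9] give a general framework for these methods. The cost of the test remains an obstacle, since the test is coNP-complete [5], [15]. Practical algorithms are given in [11], [13], [22], [23], and [11] studies heuristics for numbering the points.

Three earlier results on worst case complexity are closest to ours.

- Babai and Qiao [6], using the dynamic programming of Luks [14], compute the stabilizer of a $k$-set in time $2^kn^{O(1)}$. Their method adapts to the representative test, but stores a table indexed by all subsets of the set.
- Babai and Luks [5] compute representatives in polynomial time after renumbering the points, provided the nonabelian composition factors of $G$ have bounded order. For arbitrary groups, we know of no numbering with a bound $2^{O(n^{1-\varepsilon})}$ for any $\varepsilon>0$.
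- Babai [2], [3] computes set stabilizers and canonical forms in quasipolynomial time. These forms are not lexicographic and do not decide the pruning test.

We prove the following. The terms "complete 0-setting" and "isomorphism inequality" are defined in Section 2. They cover the settings and cuts of [16].

**Theorem 1.** *Let the branching variables be chosen arbitrarily, and consider a node with $k$ variables fixed to 1. The following can be done deterministically in polynomial space.*

*(i) The pruning test, and the computation of the stabilizer of these $k$ variables, in time $O(nk2^k)+n^{O(1)}$.*

*(ii) The complete 0-setting, in time $O(n^2k2^k)+n^{O(1)}$.*

*(iii) Given $\bar x\in[0,1]^n$ equal to 1 on these $k$ variables, finding a most violated isomorphism inequality or proving that none is violated, with $O(n^2k2^w)+n^{O(1)}$ arithmetic operations, where $w=\sum_i\bar x_i$.*

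**Theorem 2.** *For every permutation group $G$ of degree $n$, one can compute in polynomial time a numbering of the points for which the representative of any set can be found deterministically in time $n^{O(\sqrt n)}$ and polynomial space. With this numbering and MIB, the same bounds hold for the pruning test and the complete 0-setting at every node.*

The next theorem shows what certain further improvements would imply. The *length* of a CNF formula is its number of literal occurrences.

**Theorem 3.** *Consider the problem of deciding whether a $k$-set is a representative under an arbitrary given group on $I^n$, with the numbering prescribed.*

*(i) If it can be solved in time $\gamma^kn^{O(1)}$ for some $\gamma>1$, then satisfiability of CNF formulas with $N$ variables and length at most $N^2/\log^2N$ can be decided in time $\gamma^{N+o(N)}$.*

*(ii) If it can be solved in time $2^{O(n^{1-\varepsilon})}$ for some $0<\varepsilon<1$, then satisfiability of CNF formulas of length $L$ can be decided in time $2^{O(L^{1-\varepsilon})}$.*

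The conclusion of (ii) contradicts the Satisfiability Hypothesis of Stearns and Hunt [26]. Under that hypothesis, the renumbering in Theorem 2 cannot be omitted. We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [20]). The formulas in (i) have unbounded clause width, and we know of no algorithm for them with $\gamma<2$. Theorem 3 gives reductions, not unconditional lower bounds.

Several ideas in the proofs are borrowed. Theorem 1 combines the subsets used in [6], [14] with McKay's canonical augmentation [19]. Its sequence of stabilizers is a subgroup ladder in the sense of Schmalz [24], and Koch [12] studied depth-first use of ladders. Theorem 2 uses the recursion of [5]. Treating alternating groups of degree above $\sqrt n$ separately goes back to Babai's coset intersection algorithm (see [4]). The additional task here is to obtain one lexicographic order that works for all sets.

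Section 2 describes the pruning, and Section 3 collects known facts on groups. Sections 4 and 5 prove Theorem 1. Sections 6 and 7 prove Theorems 2 and 3. No computational experiments are reported.

Our notation follows [16]. The image of a point $i$ under $g$ is $g[i]$, and products act from right to left. We write $orb(S,\Gamma)$ for the orbit of $S$ under a group $\Gamma$, $stab(S,\Gamma)$ for its setwise stabilizer, and $fix(S,\Gamma)$ for its pointwise stabilizer. We abbreviate $S\cup\{v\}$ to $S+v$ and $S\setminus\{v\}$ to $S-v$. Logarithms are to base 2. The data $A,b,c$ of (1) are not needed again, and these letters will be reused.

## 2. Isomorphism test, pruning, and setting

Branching *fixes* a variable, while an implication *sets* it. The remaining variables are *free*. Let $a$ be a node of the enumeration tree and let $f_1,\dots,f_d$ be the variables fixed on the path to $a$, in this order. Let $F_1^a$ be the set of those fixed to 1.

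The *word* of a set $S$ at $a$ is $(S[f_1],\dots,S[f_d])$. A set $J$ is *forbidden* at $a$ if, for some $g\in G$, the word of $g(J)$ is lexicographically larger than the word of $F_1^a$. We use three operations, each affecting only the subtree of $a$.

- *Isomorphism pruning* (IP): prune $a$ if $F_1^a$ is forbidden.
- *Complete 0-setting*: set to 0 each free variable $f$ such that $F_1^a+f$ is forbidden.
- *Isomorphism inequalities*: for any forbidden $J$, add

$$\sum_{i\in J}x_i\le|J|-1. \tag{2}$$

Any free variable may then be chosen for branching.

Let $p_1,\dots,p_k$ be the elements of $F_1^a$ in the order in which they were fixed, and let $P_j=\{p_1,\dots,p_j\}$. For $0\le j\le k$, let $Z_j$ be the set of variables that were fixed to 0 while exactly $j$ variables were fixed to 1. The sets $P_j+z$ with $z\in Z_j$ are the *obstructions* at $a$. A *copy* of a set is any of its images under $G$.

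**Lemma 1.** *A set is forbidden at $a$ if and only if it contains a copy of an obstruction. In particular, supersets of forbidden sets are forbidden, and forbidden sets stay forbidden at the descendants of $a$.*

*Proof.* If the word of $g(J)$ is larger than that of $F_1^a$, the first difference is at some $z\in Z_j$, and $g(J)\supseteq P_j+z$. Conversely, let $g(J)\supseteq P_j+z$ with $z\in Z_j$. Up to position $z$, the word of $g(J)$ is componentwise at least that of $F_1^a$, and it is strictly larger at $z$. □

The next lemma is known [21], [9]. We include its short proof. The *full enumeration tree* is the tree obtained when no node is pruned by bound. A *leaf* is a node of this tree that is not pruned and has no free variable.

**Lemma 2.** *For every orbit $O$ of feasible solutions, there is exactly one leaf $a$ with $F_1^a\in O$. The branch-and-cut returns the optimal value of (1).*

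*Proof.* Let $O_a$ be the set of members of $O$ that agree with the branching decisions leading to $a$. Starting at the root, go to the 1-son if some member of $O_a$ contains the branching variable, and to the 0-son otherwise. By induction, $O_a$ is nonempty along this path and consists of the members of $O$ with the largest word. Hence no member of $O$ is forbidden at a node of the path.

By Lemma 1, no node $a$ of the path is pruned by IP, and the members of $O_a$ satisfy all settings and inequalities (2) generated at $a$ and its ancestors. So the path ends at a leaf with $F_1^a\in O$. If $O$ is optimal, a node of the path can be pruned by bound only when an optimal solution is already known.

Finally, suppose that two leaves $a$ and $a'$ have $F_1^a,F_1^{a'}\in O$, with $a$ below the 1-son of their last common ancestor. At $a'$, the word of $F_1^a$ is larger than that of $F_1^{a'}$. Thus $a'$ is pruned, a contradiction. □

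**Lemma 3.** *Assume MIB and let $a$ be a node other than the root. A set $J$ is forbidden at $a$ if and only if its representative $J^*$ is lexicographically larger than $F_1^a$ on the indices $1,\dots,f_d$.*

*Proof.* For $z\in Z_j$ we have $P_j=\{i\in F_1^a\mid i<z\}$. An image of $J$ containing $P_j+z$ is therefore larger than $F_1^a$ on $1,\dots,f_d$, and so is $J^*$.

Conversely, let $J^*$ be larger, with first difference at $z\le f_d$. Then $J^*$ contains $\{i\in F_1^a\mid i<z\}+z$, and $z$ is fixed or set to 0. If $z$ is fixed, this set is an obstruction. Otherwise $z$ was set to 0 at a node $a'$ on the path to $a$. All variables fixed before then are smaller than $z$, so $J^*$ contains the forbidden set $F_1^{a'}+z$. □

Thus, under MIB, IP is the pruning rule of [16]. The complete 0-setting includes both setting rules of [16], since being forbidden is invariant under $G$.

## 3. Group representation and basic algorithms

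Groups are stored by generators or by Schreier-Sims tables. We use the standard polynomial time algorithms [25] for the following tasks:

- orbits of points, with permutations realizing them;
- group order, pointwise stabilizers and block systems;
- kernels, images and preimages for actions on polynomially many points;
- reduction of a generating set to $O(n^2)$ elements.

Representatives of the cosets of a given subgroup can be listed in polynomial space, with polynomial time per coset [1].

Section 6 also needs the following facts. The cited proofs of the first two use the classification of finite simple groups.

**Fact 1** (Maróti [18]). *A primitive group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $50\,m^{\sqrt m}$.*

**Fact 2** (Babai's Unaffected Stabilizer Theorem [2]). *Let $L$ be a permutation group of degree at most $n$. Let $\varphi$ be a homomorphism from $L$ onto $\mathrm{Alt}(m)$, where $m>\max\{8,2+\log n\}$. Let $U$ be the set of points $x$ with $\varphi(stab(x,L))=\mathrm{Alt}(m)$. Then $\varphi(fix(U,L))=\mathrm{Alt}(m)$.*

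**Fact 3** ([8, Theorem 5.2A]). *For $m\ge10$, every proper subgroup of $\mathrm{Alt}(m)$ of index less than $\binom m2$ is the stabilizer of a point.*

## 4. Orbits, stabilizers and copies

Fix a node $a$. The backtracking of [16] runs through the images of the sequences $(p_1,\dots,p_j)$. We run through the images of the sets $P_j$ instead, reaching each only once and storing no list of them. Define

$$\Gamma_j=stab(P_j,G),\qquad C_j=orb(p_{j+1},\Gamma_j),\qquad D_j=orb(p_j,\Gamma_j)\subseteq P_j .$$

For $c\in C_j$, choose $t_{j,c}\in\Gamma_j$ with $t_{j,c}[p_{j+1}]=c$.

A *witness* for a copy $X$ of $P_j$ is a $g\in G$ with $g(P_j)=X$. Two witnesses $g,h$ for $X$ satisfy $g^{-1}h\in\Gamma_j$. Hence $g(D_j)$ depends only on $X$.

Let $\mathcal D$ be a nonempty family of sets, closed under taking subsets. In all our applications, membership in $\mathcal D$ of a set of size at most $k+1$ can be tested with $O(k+1)$ operations.

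```
copies(j, g, last, 𝒟)

/* g is a witness for a copy of P_j that belongs to 𝒟. */

   report (j, g);
   If j < last then
      For each c ∈ C_j do
         h := g · t_{j,c};
         If h(P_{j+1}) ∈ 𝒟 and g[c] = min h(D_{j+1}) then
            copies(j+1, h, last, 𝒟);
```

**Proposition 1.** *Let $\Gamma_0,\dots,\Gamma_{last}$ be known. For each $j\le last$, the call copies(0, identity, last, $\mathcal D$) reports exactly one witness for each copy of $P_j$ in $\mathcal D$, and nothing else. It uses polynomial space and, after polynomial preprocessing, $O(n(k+1))$ operations per report.*

*Proof.* Every report is a witness for a copy in $\mathcal D$. We prove by induction on $j$ that each copy is reported once. The case $j=0$ is clear.

Let $X\in\mathcal D$ be a copy of $P_{j+1}$ with witness $h'$, and let $v=\min h'(D_{j+1})$. This point depends only on $X$. Multiplying $h'$ on the right by an element of $\Gamma_{j+1}$, we may assume that $h'[p_{j+1}]=v$. Then $X-v=h'(P_j)$ belongs to $\mathcal D$, so it is reported exactly once, say with witness $g$. Since $g^{-1}h'\in\Gamma_j$, the point $c=g^{-1}[v]$ lies in $C_j$. The iteration for this $c$ has $h(P_{j+1})=g(P_j)+g[c]=X$ and passes the test.

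Conversely, an iteration that produces $X$ and passes the test has $g[c]=v$ and $g(P_j)=X-v$. It is therefore the iteration just described.

A call has at most $n$ iterations. Each test evaluates $h$ only on $P_{j+1}$. The full product $h$ is formed only when a recursive call is made, and its cost $O(n)$ is charged to that call. The recursion has depth at most $k$. □

*Example 1.* Let $G=\mathrm{Sym}(n)$, let $P_k=\{1,\dots,k\}$, and let $\mathcal D$ consist of the subsets of $P_k$. The representative test of [16] examines all $k!$ orderings of $P_k$. Here $D_j=P_j$, so copies() builds each subset once, adding its elements in decreasing order. □

The same procedure computes the groups that it needs, one after the other.

```
stabilizers(a)

/* Computes generators of Γ_0, ..., Γ_k. */

   Γ_0 := G;
   For j = 0 to k−1 do
      Q := generators of stab(p_{j+1}, Γ_j);
      𝒟 := the family of subsets of P_{j+1};
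      For each report (j, g) of copies(0, identity, j, 𝒟) do
         v := the point of P_{j+1} that is not in g(P_j);
         c := g^{-1}[v];
         If c ∈ C_j then add g · t_{j,c} to Q;
      Γ_{j+1} := the group generated by Q;
```

**Proposition 2.** *The algorithm stabilizers() is correct. It runs in time $O(nk2^k)+n^{O(1)}$ and polynomial space.*

*Proof.* Each added permutation $g\,t_{j,c}$ maps $P_j$ onto $P_{j+1}-v$ and $p_{j+1}$ to $v$. So all elements of $Q$ stabilize $P_{j+1}$.

Conversely, let $h\in stab(P_{j+1},G)$. The copy $h(P_j)$ is reported with some witness $g$. For this report, $v=h[p_{j+1}]$, and $c\in C_j$ because $g^{-1}h\in\Gamma_j$. The permutation $(g\,t_{j,c})^{-1}h$ belongs to $stab(p_{j+1},\Gamma_j)$. Hence $Q$ generates $h$.

Iteration $j$ has at most $2^{j+1}$ reports and adds at most $j+1$ permutations. Summing over $j$ gives the bound. □

Let $Y_j$ be the union of the orbits $orb(z,\Gamma_j)$ for $z\in Z_j$.

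```
obstructions(a, 𝒟)

/* Outputs the copies of obstructions that belong to 𝒟. */

   For each report (j, g) of copies(0, identity, k, 𝒟) do
      For each y ∈ Y_j do
         If g(P_j + y) ∈ 𝒟 then output g(P_j + y);
```

**Proposition 3.** *The algorithm obstructions() outputs exactly the copies of obstructions in $\mathcal D$, possibly with repetitions. Given the groups $\Gamma_j$, it uses $O(nk|\mathcal D|)+n^{O(1)}$ operations and polynomial working space.*

*Proof.* For $y\in Y_j$, the set $P_j+y$ is a copy of an obstruction, so every output is one too. Conversely, let $h(P_j+z)\in\mathcal D$ with $h\in G$ and $z\in Z_j$. Then $h(P_j)$ is reported with some witness $g$. The point $y=(g^{-1}h)[z]$ lies in $Y_j$, and $g(P_j+y)=h(P_j+z)$ is output. There are at most $|\mathcal D|$ reports, and only one if $k=0$. □

*Proof of Theorem 1 (i) and (ii).* Run stabilizers() once. By Lemma 1, a set $J$ is forbidden if and only if obstructions() has an output when $\mathcal D$ is the family of subsets of $J$. Apply this to $J=F_1^a$ for (i), and to $J=F_1^a+f$ for each free $f$ for (ii). □

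## 5. Separation of the isomorphism inequalities

Let $\bar x\in[0,1]^n$ and $w=\sum_i\bar x_i$. Put $\delta(J)=\sum_{i\in J}(1-\bar x_i)$. The violation of (2) at $\bar x$ is $1-\delta(J)$. The relevant family is therefore

$$\mathcal D(\bar x)=\{J\subseteq I^n\mid\delta(J)<1\}.$$

It is closed under taking subsets. Its size is controlled by $w$, however large the support of $\bar x$ may be.

**Lemma 4.** $|\mathcal D(\bar x)|\le6(n+1)2^w$.

*Proof.* Let $U=\{i\mid\bar x_i>1/2\}$. A member of $\mathcal D(\bar x)$ has at most one element outside $U$. It suffices to show that the number $\nu$ of members contained in $U$ is at most $6\cdot2^w$.

Let $\rho=(\sqrt2-1)^2$. The function $t\mapsto\log(1+\rho^{1-t})$ is convex, and equals $t$ at $t=1/2$ and at $t=1$. Hence $1+\rho^{1-t}\le2^t$ on $[1/2,1]$. It follows that

$$\nu\rho\le\sum_{J\subseteq U}\rho^{\delta(J)}=\prod_{i\in U}(1+\rho^{1-\bar x_i})\le2^w .$$

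Finally, $1/\rho=3+2\sqrt2<6$. □

*Proof of Theorem 1 (iii).* The function $\delta$ is monotone. By Lemma 1, if some inequality (2) is violated, a most violated one comes from a copy of an obstruction in $\mathcal D(\bar x)$. Run stabilizers() and then obstructions($a,\mathcal D(\bar x)$), keeping only an output with smallest $\delta$. The bound follows from Propositions 2 and 3, Lemma 4 and $k\le w$. □

*Remark 1.* When (1) minimizes $\sum_ix_i$, as for covering designs, $w$ is the LP bound at the node. It is then smaller than the value of the best known solution at every node that is not pruned by bound. □

## 6. Numbering the variables

We find a subgroup of $G$ of index $n^{O(\sqrt n)}$ that is a direct product of groups of two kinds, acting on disjoint sets. Each kind has a good numbering. Throughout this section, $m_0=\lceil4\sqrt n\rceil+10$, and $\Gamma$ is a permutation group on a set $\Omega$ of at most $n$ points.

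A *structure forest* of $\Gamma$ is a $\Gamma$-invariant forest of subsets of $\Omega$. Its roots are the orbits, and its terminal vertices are the singletons. The children of any other vertex $X$ partition $X$ into at least two parts, and $stab(X,\Gamma)$ acts primitively on them. Such a forest is found in polynomial time from block systems.

Call $X$ *large* if it has $m\ge m_0$ children and the group induced on them contains $\mathrm{Alt}(m)$. The next lemma is the recursion of Babai and Luks [5] combined with Fact 1.

**Lemma 5.** *Suppose that a structure forest of $\Gamma$ has no large vertex, and number $\Omega$ in a depth-first order of the forest. Then representatives under $\Gamma$ can be computed in time $n^{O(\sqrt n)}$ and polynomial space.*

*Proof.* Fix a set $S$. Let $X$ be a vertex, $\Lambda\le stab(X,\Gamma)$ and $g\in\Gamma$. Let $best(\Lambda g,X)$ be the set of $h\in\Lambda g$ for which $h(S)\cap X$ is lexicographically largest. If $h$ is one such element, this set is the coset $stab(h(S)\cap X,\Lambda)\,h$.

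If $X$ is a singleton, the answer is $\Lambda g$. Otherwise, split $\Lambda g$ into cosets of the kernel of the action of $\Lambda$ on the children of $X$. For each coset, apply $best$ to the children in order, passing each result to the next child. Among the resulting cosets $\Lambda_ih_i$, retain those giving the largest vector on $X$. Their union is $\langle\Lambda_i,\,h_ih_1^{-1}\ (\text{all retained } i)\rangle h_1$, where $h_1$ belongs to a retained coset. Generators can be updated one coset at a time, so the space is polynomial. Applying $best$ to the roots in order, starting with $\Gamma$, gives the representative.

If $X$ has $m$ children, the group induced on them has order at most $50\,n^{\min(m,m_0)}$. Indeed, either Fact 1 applies, or $m<m_0$ and $m!\le n^m$. So a call at $X$ makes at most $50\,m\,n^{\min(m,m_0)}$ direct recursive calls.

In one tree, all vertices at depth $i$ have the same number $m_i$ of children, and the product of the $m_i$ over the nonterminal levels is at most $n$. There are at most $\log n$ such levels, and at most two have $m_i>n^{1/3}$. The number of calls at any level is thus at most

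$$50^{\log n}\cdot n\cdot n^{2m_0+n^{1/3}\log n}=n^{O(\sqrt n)} .\qquad\square$$

We turn to the second kind of group. Let $\Delta=I^r\times I^b$ be an array with $r\ge4$ rows, and let $K\le\mathrm{Sym}(b)$. A *row permutation* changes only the first coordinate. The wreath product $K\wr\mathrm{Sym}(r)$ is generated by the row permutations and by the elements of $K$ acting within single rows.

For $u\in K$ and $i\ne j$, let $e_{ij}(u)$ act as $u$ in row $i$, as $u^{-1}$ in row $j$, and trivially elsewhere. The *row group* $R(K)$ is generated by all $e_{ij}(u)$ and all even row permutations.

**Lemma 6.** *The group $R=R(K)$ has index at most $2\,b!$ in $K\wr\mathrm{Sym}(r)$. If $\Delta$ is numbered row by row, representatives under $R$ can be computed in time $(2b)!\,(rb)^{O(1)}$ and polynomial space.*

*Proof.* Take an element of $K\wr\mathrm{Alt}(r)$. Multiplying it by an even row permutation and then by suitable $e_{ir}(u)$ gives an element of $K$ acting in the last row only. This proves the bound on the index.

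Let $R'$ be the stabilizer in $R$ of the union of the last two rows. It has index at most $\binom r2$, so it suffices to compute representatives under $R'$. On the first $r-2$ rows, $R'$ induces all of $K\wr\mathrm{Sym}(r-2)$. Indeed, it contains the $e_{ir}(u)$, and an odd row permutation can be made even by exchanging the last two rows.

The largest image of the first $r-2$ rows is therefore obtained by maximizing each row over $K$ and then sorting the rows. In this image, two rows in the same $K$-orbit are equal. Its stabilizer in $K\wr\mathrm{Sym}(r-2)$ is thus generated by the transpositions of equal rows and the stabilizers in $K$ of the single rows. All these data are found by listing $K$.

Compute an element $h\in R'$ that produces this image, and the preimage $\Lambda\le R'$ of its stabilizer. The elements of $R'$ that are optimal on the first $r-2$ rows form the coset $\Lambda h$. Finish by listing the at most $(2b)!$ permutations induced by $\Lambda$ on the last two rows. □

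**Lemma 7.** *Suppose that a structure forest of $\Gamma$ has a large vertex. In polynomial time one can find a set $\Delta\subseteq\Omega$, arranged as an $r\times b$ array with $r\ge m_0-2$ and $b\ge 1$, and a row group $R$ on $\Delta$, with the following properties. Extended by the identity outside $\Delta$, the group $R$ is contained in $\Gamma$, and*

$$|\Gamma:R\times fix(\Delta,\Gamma)|\le n^{5b}.$$

*Proof.* Let $X$ be large, with $m$ children. Let $L$ be the subgroup of $stab(X,\Gamma)$ that permutes the children evenly, and let $\varphi:L\to\mathrm{Alt}(m)$ be this action. Then $\varphi$ is onto and $|\Gamma:L|\le2n$.

*The rows.* For $x\in\Omega$, the group $\varphi(stab(x,L))$ has index at most $n<\binom m2$. By Fact 3, it is either $\mathrm{Alt}(m)$ or the stabilizer of a unique $i\in I^m$. Put $x$ in $U$ in the first case and in $B_i$ in the second. For $g\in L$ we have $g(B_i)=B_{\varphi(g)[i]}$, so the sets $B_i$ have a common size $b$. The set $B_i$ contains the $i$th child of $X$, and hence

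$$1\le b\le n/m\le m/16 .$$

By Fact 2, $W=fix(U,L)$ is mapped onto $\mathrm{Alt}(m)$.

*The row permutations.* By Bertrand's postulate there is a prime $p$ with $m/4<p\le m/2$. It is odd and larger than $b$. Lift a $p$-cycle of $\mathrm{Alt}(m)$ to $W$, and raise the lift to the largest divisor of its order that is prime to $p$. The result has order a power of $p$, and it induces a $p$-cycle on the same $p$ indices. Since $p>b$, it fixes all other sets $B_i$ pointwise.

Construct two such elements $g_1,g_2$, for two $p$-sets of indices meeting in a single index $i$. Their supports in $\Omega$ meet exactly in $B_i$, and each moves $B_i$ off itself. Direct evaluation shows that $g_1g_2g_1^{-1}g_2^{-1}$ is the product of the 3-cycles $(x,g_1[x],g_2[x])$ for $x\in B_i$.

Let $r$ be the largest even integer smaller than $m$. Conjugating this commutator in $L$ gives, for $1\le j\le r/2$, an element $\tau_j$ of order 3 that maps

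$$B_{2j-1}\to B_{2j}\to B_{2j+1}\to B_{2j-1}$$

and fixes all other points. Label $B_1$ by $I^b$, and transport the labels with $\tau_1,\tau_2,\dots$ in turn. Then $B_1,\dots,B_{r+1}$ become the rows of an array, and each $\tau_j$ is a row permutation. The 3-cycles $(2j-1,2j,2j+1)$ generate $\mathrm{Alt}(r+1)$. So $L$ contains all even permutations of these $r+1$ rows, extended by the identity.

*The row group.* Let $\Delta=B_1\cup\dots\cup B_r$ and $L_1=fix(B_{r+1}\cup\dots\cup B_m,L)$. As $m-r\le2$, we have $|L:L_1|\le n^{2b}$. Let $L_2$ be the kernel of $\varphi$ in $L_1$, and let $K$ be the group induced by $L_2$ on row 1. The even row permutations of $\Delta$ normalize $L_2$ and, together with $L_2$, generate $L_1$. Hence $L_2$ induces $K$ on every row of $\Delta$, and $L_1$ induces a subgroup of $K\wr\mathrm{Sym}(r)$ on $\Delta$.

We claim that $R=R(K)$ is contained in $L_1$. Let $u\in K$, and let $g\in L_2$ act as $u$ in row 1. Let $\tau$ and $\tau'$ be the row cycles $(1,2,r+1)$ and $(1,3,4)$. The permutation $q=g\tau g^{-1}\tau^{-1}$ preserves every row and is trivial outside rows $1$, $2$ and $r+1$. It acts as $u$ in row 1, because $g$ is trivial on row $r+1$. Its conjugate $q'=\tau'q\tau'^{-1}$ acts as $u$ in row 3, agrees with $q$ on rows $2$ and $r+1$, and is trivial elsewhere. Thus $qq'^{-1}=e_{13}(u)$. Conjugation by even row permutations gives all $e_{ij}(u)$, which proves the claim.

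By Lemma 6, $R\times fix(\Delta,L_1)$ has index at most $2\,b!$ in $L_1$. Its index in $\Gamma$ is at most $2n\cdot n^{2b}\cdot2\,b!\le n^{5b}$, and it is contained in $R\times fix(\Delta,\Gamma)$. All steps take polynomial time by Section 3. □

*Proof of Theorem 2.* Start with $\Gamma=G$ and $\Omega=I^n$, and compute a structure forest. If it has a large vertex, apply Lemma 7, replace $\Gamma$ by $fix(\Delta,\Gamma)$ acting on $\Omega\setminus\Delta$, and repeat. The values $n$ and $m_0$ stay unchanged.

In polynomial time this gives a partition $\Delta_1,\dots,\Delta_t,\Omega^*$ of $I^n$ and a subgroup

$$G'=R_1\times\dots\times R_t\times\Gamma^*$$

of $G$. Here $R_i$ is a row group on $\Delta_i$ with rows of size $b_i$, and $\Gamma^*$ has a structure forest on $\Omega^*$ without large vertices. Since $\sum_ib_i\le n/(m_0-2)\le\sqrt n/4$, we have $|G:G'|\le n^{5\sqrt n/4}$.

Number the parts one after the other, each $\Delta_i$ as in Lemma 6 and $\Omega^*$ as in Lemma 5. A representative under $G'$ is computed separately on each part, in total time $n^{O(\sqrt n)}$. The representative of $S$ under $G$ is the largest of the representatives of the sets $g(S)$ under $G'$, with one $g$ taken from each coset $G'g$. Listing the cosets one at a time gives the stated bounds.

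Nothing is forbidden at the root. At any other node, Lemma 3 reduces IP and the complete 0-setting to at most $n+1$ computations of representatives. □

*Remark 2.* Theorem 2 does not cover separation at fractional points. We do not know whether another numbering can reduce the exponent $\sqrt n$ for all groups. □

## 7. Hard instances

We encode truth assignments by half-subsets of small sets, as in [7]. Attaching functions to points so that partial symmetries extend is an idea from the extension of partial automorphisms; see [10]. Hardness for groups with bounded orbits was shown in [15]. The main point here is that $k$ is essentially the number of Boolean variables.

Let $\Phi$ be a CNF formula on $N$ variables, with no empty clause, in which each variable occurs at most $D$ times. Let $p$ be a prime larger than the number of variables in any clause. Let $s\ge4$ be even, and put

$$\ell=\Big\lfloor\log\Big(\tbinom s{s/2}-1\Big)\Big\rfloor,\qquad r=\lceil N/\ell\rceil .$$

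**Proposition 4.** *One can construct a group $G$ of degree $n\le p+rs\,p^{2^s(\ell D+1)}$ and a set $S$ of size $rs+1$ such that $S$ is a representative if and only if $\Phi$ is unsatisfiable. The construction takes time polynomial in $n$ and the length of $\Phi$. The set obtained by deleting the largest element of $S$ is always a representative.*

*Proof.* Split the variables into $r$ classes of size at most $\ell$. Take disjoint ordered $s$-sets $V_1,\dots,V_r$ with union $V$, and let $E_i$ be the family of $(s/2)$-subsets of $V_i$. Choose $B_i\in E_i$ and let $B=\bigcup_iB_i$. Let each other member of $E_i$ encode an assignment of class $i$, so that every assignment is encoded.

Let $\mathcal C_i$ consist of a symbol $*$ and of the clauses having a variable in class $i$. For a clause $C$, let $d_C$ be the number of $i$ with $C\in\mathcal C_i$, so that $0<d_C<p$. Sums over $i$ below run over these indices.

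Define $\lambda(e,C)\in\mathbb F_p$ for $e\in E_i$ and $C\in\mathcal C_i$ as follows. Put $\lambda(B_i,C)=1$ for all $C\in\mathcal C_i$. For $e\ne B_i$, put $\lambda(e,*)=0$. For $e\neq B_i$ and a clause $C$, put $\lambda(e,C)=1$ if the assignment encoded by $e$ makes a literal of $C$ true, and $\lambda(e,C)=0$ otherwise.

*The group.* There is a point $z_t$ for each $t\in\mathbb F_p$. There is also a point $(v,\chi)$ for each $v\in V_i$ and each function $\chi$ from the pairs $(e,C)$, with $v\in e\in E_i$ and $C\in\mathcal C_i$, to $\mathbb F_p$. This gives the bound on $n$.

Let $G$ consist of the permutations $z_t\mapsto z_{t+\theta}$, $(v,\chi)\mapsto(\pi[v],\chi')$, where

$$\chi'(\pi(e),C)=\mu_C\,\chi(e,C)+\alpha(v,e,C). \tag{3}$$

Here $\pi$ is a permutation of $V$ preserving each $V_i$, and the other parameters lie in $\mathbb F_p$, with $\mu_C\ne0$ and $\mu_*=1$. We require that there be values $\sigma_{i,C}$ with

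$$\sum_{v\in e}\alpha(v,e,C)=\sigma_{i,C}\quad\text{for all } e\in E_i,\ C\in\mathcal C_i, \tag{4}$$

$$\sigma_{i,*}=\theta\ \text{ for all } i,\qquad\sum_i\sigma_{i,C}=0\ \text{ for all clauses } C. \tag{5}$$

If one such permutation is followed by another with primed parameters, the product has values $\mu'_C\sigma_{i,C}+\sigma'_{i,C}$ and $\theta+\theta'$. So $G$ is a group. It is generated by the transpositions within the sets $V_i$, the scalings of single clauses, and a basis of the solutions of the linear system (4), (5).

*The set.* For $v\in V$, let $\hat v=(v,\chi_v)$, where $\chi_v(e,C)$ is $\lambda(e,C)$ if $v=\min e$, and 0 otherwise. Then $\sum_{v\in e}\chi_v(e,C)=\lambda(e,C)$. Write $\hat B$ and $\hat V$ for the sets of these points over $B$ and $V$.

Number the points in the order $\hat B$, $z_1$, $\hat V\setminus\hat B$, $z_0$, followed by all others. Let $S=\hat V+z_0$. The only point before $z_0$ missing from $S$ is $z_1$. Hence a set of size $|S|$ is lexicographically larger than $S$ exactly when it contains $\hat B+z_1$. Likewise, a set of size $|\hat V|$ that is larger than $\hat V$ contains $z_1$. No copy of $\hat V$ does, so $\hat V$ is a representative.

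It remains to show that $\Phi$ is satisfiable if and only if $g(\hat B+z_1)\subseteq S$ for some $g\in G$.

Suppose that such a $g$ exists. Then $\theta=-1$, and $g[\hat v]=\widehat{\pi[v]}$ for $v\in B$. Let $A_i=\pi(B_i)$. Summing (3) over $v\in B_i$, with $e=B_i$, gives

$$\lambda(A_i,C)=\mu_C+\sigma_{i,C}. \tag{6}$$

For $C=*$ this yields $\lambda(A_i,*)=0$, so $A_i$ encodes an assignment. For a clause $C$, summing over $i$ yields $\sum_i\lambda(A_i,C)=d_C\mu_C\ne0$. So these assignments satisfy every clause.

Conversely, let $A_1,\dots,A_r$ encode a satisfying assignment. Choose $\pi$ with $\pi(B_i)=A_i$, and let $\theta=-1$. For each clause put $\mu_C=d_C^{-1}\sum_i\lambda(A_i,C)$. This is nonzero, because the sum counts between 1 and $d_C$ ones. Define $\sigma_{i,C}$ by (6), so that (5) holds. For $v\in B$ put

$$\alpha(v,e,C)=\chi_{\pi[v]}(\pi(e),C)-\mu_C\chi_v(e,C).$$

Then (4) holds for $e=B_i$, by (6). Every other $e\in E_i$ contains a point $v\notin B$, for which $\alpha(v,e,C)$ is still undefined. Each such unknown occurs in only one equation, so all of (4) can be satisfied. The resulting $g\in G$ maps $\hat B+z_1$ into $S$. □

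The last statement of Proposition 4 shows that these tests have the form met in [16], where a representative is extended by one larger index.

*Proof of Theorem 3.* (i): Let $D=N/\log^{3/2}N$. At most $N/\log^{1/2}N$ variables occur more than $D$ times. Try their $2^{o(N)}$ assignments, simplify, and discard the formulas containing an empty clause. Apply Proposition 4 to each remaining formula, with a prime $N<p\le2N$ and

$$s=2\lceil(\log\log N)/8\rceil+2 .$$

Since $s\to\infty$ and $\ell=s-O(\log s)$, we have $k=rs+1=N+o(N)$. Since $2^s=O(\log^{1/4}N)$, we have $\log n=O(2^ssD\log N)=o(N)$. All constructions and tests together take time $2^{o(N)}\gamma^{N+o(N)}=\gamma^{N+o(N)}$.

(ii): Split long clauses using new variables, and replace each variable by copies linked by a cycle of implications. This standard reduction gives an equisatisfiable formula with $O(L)$ variables, at most three literals per clause and at most three occurrences per variable. Proposition 4 with $s=4$, $p=5$ and $D=3$ gives a single test with $n=O(L)$. □
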